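# Stability of Lossy Multi-Microgrids with Voltage Droop: A Local Certificate, an Exact Threshold, and Braess's Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the small-signal stability of a lossy multi-microgrid can be certified node by node once voltage magnitudes follow a droop law. The model has a droop-controlled inverter at every node and quasi-static lines with unequal R/X ratios. Under a bound on the line angles, we give a closed-form local certificate for loaded operating points on any connected graph. It tends to the Gholami–Sun certificate as the voltage droop vanishes.

We then determine exactly how much voltage droop a topology-independent guarantee can allow. Consider shunt-free networks with R/X ratios in $[0,\rho]$, in which each voltage droop gain times the susceptance attached to its node is at most $\nu$. If $\nu<\frac12(\sqrt{1+\rho^{-2}}-1)$, a local damping rule makes all of them stable in a network-independent neighborhood of the flat voltage profile. Otherwise some of them, operating arbitrarily close to that profile, are unstable for every inertia, damping and filter constant. Radial networks have no such threshold. This yields a Braess's paradox in which closing lines that carry no current causes an instability that no damping removes.

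## I. Introduction

Microgrids are meant to be joined and separated without a new system study each time. This calls for stability conditions that each microgrid can check at its own terminals, whatever the rest of the network looks like. Distribution networks make such conditions hard to find. Their lines are lossy, their R/X ratios differ, and their inverters let the voltage magnitude droop with reactive power.

For constant voltage magnitudes, Gholami and Sun [1], [2], following Skar [3], proved that an equilibrium point (EP) of a lossy network with positive synchronizing coefficients is stable if $-Q_i-V_i^2B_{ii}\le d_i^2/(2m_i)$ at every node. Their argument relies on the power flow Jacobian being the Laplacian of a directed graph. Voltage droop destroys that structure.

For variable voltage magnitudes, Schiffer *et al.* [4] obtained stability conditions for lossless networks and boundedness of trajectories for lossy ones. Niehues *et al.* [5] gave local certificates at loaded operating points when all lines share one R/X ratio. Wang *et al.* [6] gave another for lossless lines. These stability results use a symmetry of the network that unequal R/X ratios remove.

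A third group of results admits unequal ratios. The rules of Vorobev *et al.* [7] neglect steady-state angle and voltage differences. The multiplier method of [8] tests device admittances frequency by frequency. The phase conditions of Kastendiek *et al.* [9] require stable, sectorial nodal transfer functions. Hallinan and Lestas [10] show that the impedance of a loaded droop-controlled bus is often unstable. They also report knowing of no decentralized result for the low-frequency range in grids without a stiff voltage source.

The present paper treats voltage droop, unequal R/X ratios and nonzero power flows together, for quasi-static lines and an inverter at every node. Its contributions are the following.

- **Stability Certificate:** Given a common bound on the line angles, two explicit inequalities per node imply stability on every connected graph (Theorem 1).
- **Exact Threshold:** For shunt-free networks with R/X ratios in $[0,\rho]$ near the flat profile, a topology-independent guarantee exists if and only if the bound on the normalized voltage droop is below $\frac12(\sqrt{1+\rho^{-2}}-1)$ (Theorem 2). The negative half is proved by constructing unstable networks, so it limits every certification method.
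- **Braess's Paradox:** The threshold disappears on trees and at the exactly flat profile (Theorem 3). Consequently, added lines can destabilize a network without changing any power flow. In [1], added lines violate a sufficient condition, and in [11], [12] they destabilize by rerouting power.

Section II states the model, and Section III studies its linearization. Section IV contains the theorems, Section V gives worked examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Background

### A. Notations

We write $j=\sqrt{-1}$, $\bar z$ for the complex conjugate, and $\operatorname{adj}A$ for the adjugate. The *slope* of a row vector $(\pi,\sigma)$ with $\pi>0$ is $\sigma/\pi$. Each line $\{i,k\}$ gives two arcs, $(i,k)$ and $(k,i)$. The sum $\sum_k$ runs over the neighbors of $i$, and $\sum_{(i,k)}$ runs over all arcs.

### B. Multi-Microgrid Model

The grid is a connected graph on $n\ge2$ nodes, each representing the interface inverter of a microgrid. Line $\{i,k\}$ has admittance $y_{ik}=g_{ik}-jb_{ik}$ with $b_{ik}>0$. Its R/X ratio is $\rho_{ik}=g_{ik}/b_{ik}$. Let $G_{ii}+jB_{ii}$ be the sum of the admittances at node $i$, including any shunt. The outgoing powers satisfy

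$$P_i-jQ_i=(G_{ii}+jB_{ii})V_i^2-\sum_k y_{ik}V_iV_ke^{j(\delta_k-\delta_i)}.\tag{1}$$

We use the standard third-order droop model [4]:

$$\begin{aligned}\dot\delta_i&=\omega_i,\\ m_i\dot\omega_i+d_i\omega_i&=P_i^s-P_i,\\ \tau_i\dot V_i&=V_i^s-V_i-\kappa_i(Q_i-Q_i^s).\end{aligned}\tag{2}$$

The inertia $m_i$, damping $d_i$, filter constant $\tau_i$ and voltage droop gain $\kappa_i$ are positive. The model of [1] is the limit $\kappa_i\to0$.

Every profile $(\delta,V)$ with all $V_i>0$ is an EP for suitable setpoints. The *flat profile* has equal angles and all $V_i=1$. Rotating all angles preserves (2), so the Jacobian $J$ at an EP is singular. We call the EP *stable* if zero is a simple eigenvalue of $J$ and all other eigenvalues have negative real part. This implies local exponential stability modulo rotation.

## III. Linearization and Spectrum of the Jacobian

### A. Linearization

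Fix an EP. For each arc define the angle $\psi_{ik}=\arctan\rho_{ik}-\delta_i+\delta_k$ and the weights

$$w_{ik}+jh_{ik}=V_iV_k|y_{ik}|e^{j\psi_{ik}},\qquad r_{ik}=h_{ik}/w_{ik}.\tag{3}$$

We assume $|\psi_{ik}|<\pi/2$, which is the angle assumption of [1]. Thus $w_{ik}>0$. By (1),

$$W_i:=\sum_kw_{ik}=-Q_i-V_i^2B_{ii},\qquad H_i:=\sum_kh_{ik}=V_i^2G_{ii}-P_i.$$

We also set

$$N_i=H_i+2P_i,\qquad K_i=\frac{V_i}{\kappa_i}+W_i+2Q_i,\qquad T_i=\frac{\tau_iV_i}{\kappa_i}.\tag{4}$$

Write the perturbations as $\theta_i=\Delta\delta_i$ and $u_i=\Delta V_i/V_i$, and let $e_{ik}=\theta_k-\theta_i$. The variation of $w_{ik}+jh_{ik}$ is $(w_{ik}+jh_{ik})(u_i+u_k+je_{ik})$. Hence (2) linearizes to

$$m_i\ddot\theta_i+d_i\dot\theta_i+p_i=0,\qquad T_i\dot u_i+q_i=0,$$

where

$$\begin{aligned}p_i&=N_iu_i-\sum_kw_{ik}(e_{ik}+r_{ik}u_k),\\ q_i&=K_iu_i-f_i,\qquad f_i=\sum_kw_{ik}(u_k-r_{ik}e_{ik}).\end{aligned}\tag{5}$$

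Let $v_i=(\theta_i,u_i)^\top$, and let $L$ be the $2n\times2n$ matrix with $(Lv)_i=(p_i,q_i)^\top$. Then $(Lv)_i=A_iv_i-\sum_kC_{ik}v_k$, where

$$A_i=\begin{bmatrix}W_i&N_i\\-H_i&K_i\end{bmatrix},\qquad C_{ik}=\begin{bmatrix}w_{ik}&h_{ik}\\-h_{ik}&w_{ik}\end{bmatrix}.\tag{6}$$

The vector $v^0$ with all blocks equal to $(1,0)^\top$ satisfies $Lv^0=0$.

### B. Relationship Between $J$ and $L$

Define the pencil $\mathcal P(\lambda)=L+\bigoplus_i\operatorname{diag}(m_i\lambda^2+d_i\lambda,\;T_i\lambda)$.

**Lemma 1.** *The characteristic polynomial of $J$ is a positive multiple of $\det\mathcal P(\lambda)$. Suppose $L$ has rank $2n-1$, and the row vector $\eta$ with blocks $\eta_i=(\pi_i,\sigma_i)$ spans its left kernel. Then $\operatorname{adj}L=\gamma v^0\eta$ for some $\gamma\ne0$, and*

$$\frac{d}{d\lambda}\det\mathcal P(\lambda)\Big|_{\lambda=0}=\gamma\sum_id_i\pi_i.\tag{7}$$

*Proof.* Eliminating $\omega$ gives $\det(\lambda I-J)=\det\mathcal P(\lambda)/\prod_im_iT_i$. The adjugate is nonzero and is annihilated by $L$ on both sides, which gives its form. Jacobi's formula gives (7). ∎

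### C. A Balanced Directed Graph Induced by $L$

The equation $\eta L=0$ reads

$$\eta_iA_i=\sum_k\eta_kC_{ki}\qquad\text{for all }i.\tag{8}$$

Suppose all $\pi_i>0$, and put

$$x_i=\frac{\sigma_i}{\pi_i},\qquad a_{ik}=\pi_iw_{ik}(1-x_ir_{ik}),\qquad t_{ik}=\frac{x_i+r_{ik}}{1-x_ir_{ik}}.\tag{9}$$

We call a solution of (8) *admissible* if all $\pi_i$ and all $a_{ik}$ are positive. Since $\eta_iC_{ik}=a_{ik}(1,t_{ik})$, the two components of (8) are

$$\sum_ka_{ik}=\sum_ka_{ki}=:\mu_i,\qquad \pi_i(N_i+K_ix_i)=\sum_ka_{ki}t_{ki}.\tag{10}$$

The weights $a_{ik}$ therefore form a balanced directed graph. This extends the familiar balancing of a directed Laplacian by its left null vector. For complex $v$, define

$$E^2=\sum_{(i,k)}a_{ik}|e_{ik}|^2,\qquad U^2=\sum_{(i,k)}a_{ik}|u_k|^2=\sum_i\mu_i|u_i|^2.\tag{11}$$

**Lemma 2.** *Let $\eta$ be admissible and let all $K_i>0$. If $\mathcal P(\lambda)v=0$ with $\Re\lambda\ge0$, then $K_i|u_i|\le|f_i|$ for all $i$, and*

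$$\frac{E^2}2+\sum_{(i,k)}a_{ik}t_{ik}\Re(\bar e_{ik}u_k)\le\sum_i\pi_i\Big(\frac{m_i}{d_i^2}|p_i|^2+\frac{T_i|x_i|}{K_id_i}|p_i||f_i|\Big).\tag{12}$$

*If every such $v$ has $E=U=0$, the EP is stable.*

*Proof.* The first claim follows from $(K_i+T_i\lambda)u_i=f_i$. By (8),

$$\sum_i\bar\theta_i(\pi_ip_i+\sigma_iq_i)=\sum_{(i,k)}\bar e_{ik}\,\eta_iC_{ik}v_k=\sum_{(i,k)}a_{ik}\bar e_{ik}(\theta_k+t_{ik}u_k).$$

We have $2\Re(\bar e_{ik}\theta_k)=|e_{ik}|^2+|\theta_k|^2-|\theta_i|^2$. The last two terms cancel in the sum by (10), so the real part of the display is the left side of (12).

Next, $p_i=-\lambda(m_i\lambda+d_i)\theta_i$ gives $|\lambda\theta_i|\le|p_i|/d_i$. Consequently,

$$\Re(\bar\theta_ip_i)\le m_i|\lambda\theta_i|^2\le\frac{m_i}{d_i^2}|p_i|^2,\qquad |\theta_iq_i|=T_i|\lambda\theta_i||u_i|\le\frac{T_i}{K_id_i}|p_i||f_i|.$$

This proves (12).

If $E=U=0$, then $v$ is a multiple of $v^0$. Hence $p=0$, and $v\neq0$ forces $\lambda=0$. So zero is the only eigenvalue with $\Re\lambda\ge0$, and $L$ has rank $2n-1$. The zero eigenvalue is simple by (7). ∎

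### D. The Left Kernel of $L$

Suppose $|\psi_{ik}|\le\psi$ on all arcs, where $0<\psi<\pi/2$. Choose $\phi\in(0,\pi/4-\psi/2)$ and set

$$r=\tan\psi,\qquad x=\tan\phi,\qquad t=\tan(\phi+\psi),\qquad\vartheta=xt\in(0,1).\tag{13}$$

Let $\varepsilon_i=\max_k\max\{0,-r_{ik},-r_{ki}\}$. When the lines have $g_{ik}\ge0$, we have $\varepsilon_i\le\max_k\tan|\delta_i-\delta_k|$.

**Proposition 1.** *If*

$$(t+2\varepsilon_i)W_i+2|P_i|\le xK_i\qquad\text{for all }i,\tag{14}$$

*then there is an admissible $\eta$ with $|x_i|\le x$ and $|t_{ik}|\le t$.*

*Proof.* See Appendix A. ∎

## IV. Stability of Multi-Microgrids with Voltage Droop

### A. The Local Certificate

**Theorem 1.** *Consider an EP of (2) with $|\psi_{ik}|\le\psi$ on all arcs, and choose the constants (13). If every node satisfies (14) and*

$$W_i\Big(\frac{2m_i}{d_i^2}+\sqrt\vartheta\,\frac{T_i}{K_id_i}\Big)\le\frac{1-\vartheta}{(1+4\vartheta)^2},\tag{15}$$

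*then the EP is stable.*

*Proof.* See Appendix B. ∎

**Remark 1.** The nodes share only the two angles $\psi$ and $\phi$. All other quantities belong to one node and its incident lines. At a given profile, a node can meet (14) by lowering $\kappa_i$ and then meet (15) by raising $d_i$.

**Remark 2.** As all $\kappa_i\to0$, we have $K_i\to\infty$ and $T_i/K_i\to\tau_i$, so $\phi$ may tend to zero. Condition (15) then tends to $-Q_i-V_i^2B_{ii}\le d_i^2/(2m_i)$, the certificate of [1].

### B. The Exact Threshold

Condition (14) limits the voltage droop however large the damping is. We now show that such a limit is unavoidable, and that Theorem 1 attains the best one at light load.

Put $b_i=\sum_kb_{ik}$. For $\rho,\nu,\epsilon>0$, let $\mathcal F(\rho,\nu,\epsilon)$ be the family of connected shunt-free networks of any size, together with droop gains and an EP, such that

$$0\le\rho_{ik}\le\rho,\qquad\kappa_ib_i\le\nu,\qquad|V_i-1|\le\epsilon,\qquad|\delta_i-\delta_k|\le\epsilon$$

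at all nodes and lines. Define

$$\nu^*(\rho)=\tfrac12\Big(\sqrt{1+\rho^{-2}}-1\Big).\tag{16}$$

**Theorem 2.** *Let $\rho,\nu>0$.*

*(a) If $\nu<\nu^*(\rho)$, there are $\epsilon,c>0$, depending only on $\rho$ and $\nu$, such that every member of $\mathcal F(\rho,\nu,\epsilon)$ is stable whenever*

$$b_i\Big(\frac{m_i}{d_i^2}+\frac{\tau_i}{d_i}\Big)\le c\qquad\text{for all }i.\tag{17}$$

*(b) If $\nu\ge\nu^*(\rho)$, then for every $\epsilon>0$ there is a member of $\mathcal F(\rho,\nu,\epsilon)$ whose Jacobian has a positive real eigenvalue for all positive $m_i,d_i,\tau_i$.*

*(c) The network in (b) remains unstable if the last two equations of (2) are replaced by any linear controller $(\omega,u)=-\mathcal H(\lambda)(\Delta P,\Delta Q)$, even a centralized one, where $\mathcal H$ is real rational, stable and strictly proper, and $\mathcal H(0)=\bigoplus_i\operatorname{diag}(1/d_i,\kappa_i/V_i)$ with $d_i>0$.*

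*Proof.* See Appendix C. ∎

### C. Intuition and Paradox Behind the Threshold

- **Note 1:** The entries of $\eta$ are marginal loss factors. Small setpoint changes that preserve the frequency satisfy $\sum_i(\pi_i\Delta P_i^s+\sigma_i\Delta Q_i^s)=0$. An angle difference across a lossy line moves both active and reactive power, and $a_{ik}$ is the synchronizing coefficient once both are counted. It is negative when $x_ir_{ik}>1$.

- **Note 2:** Along a suitable ladder of lines, the slopes obey
$$x_k=\frac{x_{k-1}+\rho}{\Gamma(1-\rho x_{k-1})},\tag{18}$$
where $\Gamma\approx1+1/(\kappa_kb_k)$. Each lossy line raises the slope, and each voltage controller lowers it. For $\psi_0=\arctan\rho$ and $0<\phi<\pi/2-\psi_0$,
$$\frac{\tan(\phi+\psi_0)}{\tan\phi}=\frac{\sin(2\phi+\psi_0)+\sin\psi_0}{\sin(2\phi+\psi_0)-\sin\psi_0}\ge\Gamma^*:=\frac{1+\sin\psi_0}{1-\sin\psi_0}=1+\frac1{\nu^*(\rho)},\tag{19}$$
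with equality at $\phi=\pi/4-\psi_0/2$. So (18) has a fixed point in $(0,1/\rho)$ exactly when $\Gamma\ge\Gamma^*$.

- **Note 3:** The ladder needs very different loss factors at its two attachment points. A long, lightly loaded path supplies them, because loss factors multiply along a path. The resulting networks are worst cases, with long loops and widely spread admittances. They limit what can be guaranteed and are not claimed to be typical.

This mechanism needs both a loop and a nonzero power flow.

**Theorem 3.** *For all $\rho,\nu>0$ there are $\epsilon,c>0$ with the following property. A member of $\mathcal F(\rho,\nu,\epsilon)$ that satisfies (17) is stable if its graph is a tree or its profile is flat.*

*Proof.* See Appendix D. ∎

**Corollary 1 (Braess's paradox).** *Let $\nu\ge\nu^*(\rho)$, and take $\epsilon,c$ from Theorem 3. There is a radial member of $\mathcal F(\rho,\nu,\epsilon)$, stable under (17), and a set of additional lines that carry no current at its EP, such that the enlarged network belongs to $\mathcal F(\rho,\nu,\epsilon)$ and is unstable for all positive $m_i,d_i,\tau_i$.*

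*Proof.* In the network of Appendix C, the lines called rails carry no current, and deleting them leaves a spanning tree. ∎

## V. Worked Examples

### A. Size of the Threshold

The table evaluates (16). The last row is the resulting limit on $b_i$ for a 5% voltage droop.

| $\rho$ | 0.1 | 0.2 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $\nu^*(\rho)$ | 4.52 | 2.05 | 0.618 | 0.207 | 0.059 |
| $\nu^*/0.05$ [p.u.] | 90.5 | 41.0 | 12.4 | 4.14 | 1.18 |

Take $\rho=1$, so that $\Gamma^*\approx5.83$, and start (18) at $x_0=0$. For $\Gamma=6$ the slopes increase to $1/3$. For $\Gamma=3$ they are $1/3,\,2/3,\,5/3$. Three ladder nodes then suffice to reverse a synchronizing coefficient.

### B. Applying the Certificate

Let $r=1/2$ and $x=1/6$, so that $t=8/11$ and $\vartheta=4/33$. Consider a node with $V_i=1$, $W_i=3$, $|P_i|\le0.5$, $|Q_i|\le0.3$, $\varepsilon_i\le0.05$ and $\kappa_i=0.05$. Condition (14) holds if $K_i\ge20.9$, and (4) gives $K_i\ge22.4$. With $m_i/d_i=\tau_i=0.02$ s, condition (15) holds for $d_i\ge0.36$. At 50 Hz, this corresponds to a frequency droop of up to 0.88%.

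## VI. Conclusions

The local certificate of Gholami and Sun extends to droop-controlled voltages on loaded networks with unequal R/X ratios. For shunt-free networks with ratios in $[0,\rho]$ near the flat profile, a topology-independent guarantee is possible exactly when the design limits satisfy

$$(\text{voltage droop})\times(\text{attached susceptance})<\frac12\Big(\frac{|Z|}{R}-1\Big),$$

where $|Z|/R$ is evaluated at the largest permitted R/X ratio. Beyond this value, a guarantee must use more information, such as radiality. We have not determined the threshold for ratios confined to $[\rho_-,\rho]$ with $\rho_->0$. There Theorem 2(a) still applies but need not be sharp. Electromagnetic line dynamics are also outside the model.

## Appendix A: Proof of Proposition 1

The tangent addition formula and $\vartheta<1$ give

$$t-x=r(1+\vartheta),\qquad(1+\vartheta)(1-xr)=1+x^2,\qquad x^2+2xr<1.\tag{20}$$

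In particular, $xr<1/2$ and $xr\le\vartheta$. Also $-\varepsilon_iW_i\le H_i\le rW_i$ and $0\le\varepsilon_i\le r$.

We use the invariant-cone form of the Perron–Frobenius argument [13]. Let $\mathcal C=\{(\pi,\sigma):|\sigma|\le x\pi\}$. Right multiplication by $C_{ki}$ rotates a row vector by $\psi_{ki}$ and scales it. So for nonzero $\eta_k\in\mathcal C$, the vector $\eta_kC_{ki}$ has positive first component and slope in $[-t_i,t]$, where

$$t_i=\frac{x+\varepsilon_i}{1-x\varepsilon_i}.$$

The cone $\mathcal CA_i$ is generated by $(1,\pm x)A_i=(W_i\mp xH_i,\;N_i\pm xK_i)$. Both first components are positive. We claim that

$$N_i+xK_i\ge t(W_i-xH_i),\qquad N_i-xK_i\le-t_i(W_i+xH_i).\tag{21}$$

The first inequality says $xK_i\ge tW_i-(1+\vartheta)H_i-2P_i$, which follows from (14).

For the second, it suffices by (14) to show $t_i(1+xr)+r\le t+2\varepsilon_i$. The left side is convex in $\varepsilon_i\in[0,r]$. At $\varepsilon_i=0$ it equals $x+r(1+x^2)\le t$. At $\varepsilon_i=r$ it equals $t+r(1+\vartheta)\le t+2r$. This proves (21).

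Thus $A_i$ is invertible and $\mathcal CC_{ki}\subseteq\mathcal CA_i$. The linear map

$$(\Phi\eta)_i=\Big(\sum_k\eta_kC_{ki}\Big)A_i^{-1}$$

therefore sends $\mathcal C^n$ into itself. The first columns of $A_k$ and $\sum_iC_{ki}$ agree, so $\Phi$ preserves the functional $\sum_i(\pi_iW_i-\sigma_iH_i)$. This functional is positive on $\mathcal C^n\setminus\{0\}$. Its level set at 1 in $\mathcal C^n$ is compact and convex, and Brouwer's theorem gives a nonzero solution of (8) in $\mathcal C^n$.

If $\eta_k\ne0$, the right side of (8) has positive first component at every neighbor of $k$. By connectivity, all $\pi_i>0$. Finally, $|x_i|\le x$ and $|r_{ik}|\le r$ give $a_{ik}>0$ and $|t_{ik}|\le t$. ∎

## Appendix B: Proof of Theorem 1

Condition (14) implies $K_i>0$. Take $\eta$ from Proposition 1, and let $\mathcal P(\lambda)v=0$ with $\Re\lambda\ge0$. By Lemma 2, it suffices to prove $E=U=0$.

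**Step 1: The voltages are controlled by the angle differences.** Put $\beta=x/(1+\vartheta)$ and $s=r/\beta$. By (20), $1+s=t/x$. We show that

$$U\le\beta E.\tag{22}$$

The Cauchy–Schwarz inequality applied to $f_i$ gives

$$\mu_i|f_i|^2\le X_i\sum_ka_{ik}\big(|u_k|^2+s\beta^2|e_{ik}|^2\big),\qquad X_i=\mu_i\sum_k\frac{w_{ik}^2}{a_{ik}}\Big(1+\frac{s\,r_{ik}^2}{r^2}\Big).\tag{23}$$

Fix $i$. For $|y|\le r$, define

$$l(y)=\frac{1-x_iy}{1-x_ir},\qquad\chi(y)=\frac12\Big[l(y)+\frac{1+sy^2/r^2}{(1+s)\,l(y)}\Big].$$

By (9) and the arithmetic–geometric mean inequality,

$$\frac{X_i}{1+s}=\Big(\sum_kw_{ik}l(r_{ik})\Big)\Big(\sum_kw_{ik}\frac{1+sr_{ik}^2/r^2}{(1+s)\,l(r_{ik})}\Big)\le\Big(\sum_kw_{ik}\chi(r_{ik})\Big)^2.$$

The function $\chi$ is convex because $l$ is affine and positive. Let $z=x_ir$, so $|z|\le xr<1/2$. We evaluate $\chi$ at three points.

- $\chi(r)=1$.
- $\chi(0)\le1$. This is equivalent to $z^2/(1-2z)\le s$, and (20) gives $z^2/(1-2z)\le r^2\le r/x\le s$.
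- $\chi(-r)=1+2z^2/(1-z^2)\le1+2xr$.

Convexity now yields $\chi(r_{ik})\le1+2x\varepsilon_i\le1+2\varepsilon_i/t$. By (14),

$$\sum_kw_{ik}\chi(r_{ik})\le\frac{xK_i}{t}=\frac{K_i}{1+s},$$

so $X_i\le K_i^2/(1+s)$. Insert this and $K_i|u_i|\le|f_i|$ into (23), divide by $K_i^2$, and sum over $i$. We obtain $(1+s)U^2\le U^2+s\beta^2E^2$, which is (22).

**Step 2: Bounds on $p$ and $f$.** For a nodal vector $y$, let $\|y\|^2=\sum_i\pi_i|y_i|^2/W_i$. If $y_i=\sum_kw_{ik}z_{ik}$, then Cauchy–Schwarz and (9) give

$$\|y\|^2\le\sum_{(i,k)}\pi_iw_{ik}|z_{ik}|^2\le\frac1{1-xr}\sum_{(i,k)}a_{ik}|z_{ik}|^2.\tag{24}$$

By (20), $1/(1-xr)\le1+\vartheta$ and $\beta+r=t/(1+\vartheta)$. Hence

$$x\|f\|\le x\sqrt{1+\vartheta}\,(U+rE)\le\frac{\vartheta E}{\sqrt{1+\vartheta}}.$$

Next, $|N_i|\le rW_i+2|P_i|\le xK_i$, so $|N_iu_i|\le x|f_i|$. Therefore

$$\|p\|\le x\|f\|+\sqrt{1+\vartheta}\,(E+rU)\le\frac{(1+3\vartheta)E}{\sqrt{1+\vartheta}}.$$

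**Step 3: Conclusion.** By (22), the left side of (12) is at least

$$\Big(\frac12-t\beta\Big)E^2=\frac{1-\vartheta}{2(1+\vartheta)}E^2.$$

On the right side, use $x|p_i||f_i|\le\frac{\sqrt\vartheta}2\big(|p_i|^2+x^2|f_i|^2/\vartheta\big)$ and (15). That side is then at most

$$\frac{1-\vartheta}{2(1+4\vartheta)^2}\Big(\|p\|^2+\frac{x^2\|f\|^2}\vartheta\Big)\le\frac{1-\vartheta}{2(1+\vartheta)}\cdot\frac{(1+3\vartheta)^2+\vartheta}{(1+4\vartheta)^2}\,E^2.$$

The second fraction on the right is less than one. Hence $E=0$, and $U=0$ by (22). ∎

## Appendix C: Proof of Theorem 2

*Proof of (a).* Constants in $O(\cdot)$ depend only on $\rho$ and $\nu$. For small $\epsilon$, equations (1), (3) and (4) give, uniformly on $\mathcal F(\rho,\nu,\epsilon)$,

$$\begin{gathered}w_{ik}=(1+O(\epsilon))b_{ik},\qquad r_{ik}=\rho_{ik}+O(\epsilon),\qquad|P_i|+|Q_i|=O(\epsilon)b_i,\\ K_i\ge(1+1/\nu-O(\epsilon))b_i,\qquad T_i/K_i\le\tau_i.\end{gathered}\tag{25}$$

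In particular, $\varepsilon_i=O(\epsilon)$.

We have $1+1/\nu>\Gamma^*$. By (19) and continuity, we can fix $\psi$ slightly above $\arctan\rho$ and $\phi$ slightly below $\pi/4-\psi/2$ so that $t/x<1+1/\nu$. For small $\epsilon$, we then have $|\psi_{ik}|\le\psi$, condition (14), and $W_i\le2b_i$. With $c=(1-\vartheta)/(4(1+4\vartheta)^2)$, condition (17) implies (15). Theorem 1 applies. ∎

*Proof of (b).* The families shrink with $\epsilon$, so we may assume $\epsilon<\pi/2-\arctan\rho$. All voltage magnitudes will equal $V=1+\epsilon$. Since $\nu V>\nu^*(\rho)$, there is $\kappa\in(0,\nu)$ with

$$\Gamma:=1+\frac1{\kappa V}<\Gamma^*.$$

**Step 1: The slope recursion.** Run (18) from $x_0=0$. Then $x_1>0$, and (19) gives $x_k\ge(\Gamma^*/\Gamma)x_{k-1}$ as long as $0<x_{k-1}<1/\rho$. So there is a first index $M$ with $x_M\ge1/\rho$. A slight increase of $\kappa$ strictly increases $x_1,\dots,x_M$. We may therefore assume

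$$0\le x_k<1/\rho\quad(k<M),\qquad x_M>1/\rho.$$

**Step 2: The ladder.** This step borrows the idea of accumulating phase along a ladder from RC network synthesis [14]. Take nodes $1,\dots,M$ with droop gain $\kappa$, a *head* labeled $0$, and a *tail* labeled $*$, all at angle zero. Join each node $k\in\{1,\dots,M\}$ to the tail by a lossless line of susceptance 1. Join it to node $k-1$ by a *rail* of susceptance $\ell$ and R/X ratio $\rho$.

None of these lines carries current, so $P_k=Q_k=0$ for $1\le k\le M$. Let $C=\begin{bmatrix}1&\rho\\-\rho&1\end{bmatrix}$. After division by $V^2$, equation (8) at these nodes is

$$\eta_k\operatorname{diag}(1,\Gamma)+\ell\sum_{k'}(\eta_k-\eta_{k'})C=\eta_*,\tag{26}$$

where $k'$ runs over the rail neighbors of $k$.

First prescribe $\eta_0=(1,0)$ and $\eta_*=0$. Substitute $\eta_k=\ell^k\zeta_k$ and divide the $k$th equation by $\ell^k$. As $\ell\to0$, the system tends to the nonsingular triangular system

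$$\zeta_k\operatorname{diag}(1,\Gamma)=\zeta_{k-1}C.$$

Its solution has slopes $x_k$ and first components $\prod_{i<k}(1-\rho x_i)>0$. We can thus fix $\ell>0$ so small that $\kappa(1+2\ell)\le\nu$, the system (26) is nonsingular, and its solution satisfies

$$\pi_k>0\quad(1\le k\le M),\qquad\pi_M-\rho\sigma_M<0.\tag{27}$$

By continuity, (27) persists for $\eta_*=(\pi_*,0)$ whenever $0\le\pi_*\le\bar\pi$, for some $\bar\pi>0$.

**Step 3: The feeder.** Let

$$\alpha=\frac{1-\rho\tan\epsilon}{1+\rho\tan\epsilon}\in(0,1),$$

and choose an integer $F\ge1$ with $\alpha^F\le\bar\pi$. Join the head to the tail by a path of $2F$ lines, each of susceptance $\Lambda$. Starting from the head, the R/X ratios alternate $\rho,0,\rho,0,\dots$ and the node angles alternate $0,\epsilon,0,\dots,0$. Give all nodes of this path, including its ends, droop gain $\Lambda^{-2}$. For large $\Lambda$, the resulting *island* belongs to $\mathcal F(\rho,\nu,\epsilon)$.

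At each path node, divide the first component of (8) by $\Lambda$ and the second by $\Lambda^2$, and let $\Lambda\to\infty$. Here $K_i=V\Lambda^2+O(\Lambda)$, while all other coefficients are $O(\Lambda)$. The limiting equations are therefore equivalent to

$$\sigma_i=0,\qquad\sum_k\frac{\pi_iw_{ik}-\pi_kw_{ki}}{\Lambda}=0,$$

where the sum runs over path neighbors and $w_{ik}/\Lambda$ does not depend on $\Lambda$.

On a path, these equations force $\pi_iw_{ik}=\pi_kw_{ki}$ on every line. Moving from head to tail, $\pi$ is multiplied by $\alpha$ across each lossy line and is unchanged across each lossless one. The equations (26) do not involve $\Lambda$. Hence the limiting system has a one-dimensional solution space. Its solution with $\eta_0=(1,0)$ has $\eta_*=(\alpha^F,0)$, has all $\pi_i>0$, and satisfies (27).

The island's matrix $L$ is singular for every $\Lambda$. Rank is lower semicontinuous, so $L$ has corank one for large $\Lambda$, and its normalized left null vector converges to the solution just found. Fix $\Lambda$ so large that all $\pi_i>0$ and $\pi_M-\rho\sigma_M<0$. By Lemma 1, $\operatorname{adj}L=\gamma v^0\eta$ with $\gamma\neq0$.

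**Step 4: The tie line.** Take two copies of the island. Join their nodes $M$ by a line of susceptance $b\le\ell$ and R/X ratio $\rho$. It carries no current, and the joined network belongs to $\mathcal F(\rho,\nu,\epsilon)$. Its matrix is

$$\hat L=\begin{bmatrix}L+Z&-Z\\-Z&L+Z\end{bmatrix},$$

where $Z$ equals $bV^2C$ in the diagonal block of node $M$ and is zero elsewhere. Passing to sums and differences of the two copies shows that $\hat L$ is similar to $L\oplus(L+2Z)$. Therefore

$$\operatorname{adj}\hat L=\frac{\det(L+2Z)}2\begin{bmatrix}\operatorname{adj}L&\operatorname{adj}L\\\operatorname{adj}L&\operatorname{adj}L\end{bmatrix}.$$

Jacobi's formula gives $\det(L+2Z)=2\gamma bV^2(\pi_M-\rho\sigma_M)+O(b^2)$. The diagonal entry of $\operatorname{adj}\hat L$ at the angle of node $i$, in either copy, is thus

$$c_i=\gamma^2bV^2(\pi_M-\rho\sigma_M)\pi_i+O(b^2).$$

Fix $b$ so small that every $c_i$ is negative. None of the choices so far involves $m_i$, $d_i$ or $\tau_i$.

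For the joined network, $\det\mathcal P(0)=0$, and Lemma 1 shows that the derivative at zero is $\sum_id_ic_i<0$. Since $\det\mathcal P(\lambda)\to+\infty$ as $\lambda\to+\infty$, it has a positive root. ∎

*Proof of (c).* The argument is the determinant sign test familiar from integral control [15]. Let $L^0=\hat L-\bigoplus_i\operatorname{diag}(0,V_i/\kappa_i)$ be the Jacobian of $(P,Q)$ with respect to $(\theta,u)$. Define

$$D(\lambda)=\det\Big(\bigoplus_i\operatorname{diag}(\lambda,1)+\mathcal H(\lambda)L^0\Big).$$

This function is real and continuous on $[0,\infty)$, and a positive zero gives an exponentially growing mode.

At $\lambda=0$ the matrix equals $\mathcal H(0)\hat L$, so $D(0)=0$. The columns of $\operatorname{adj}\hat L$ are multiples of $v^0$, and $L^0v^0=0$. The term containing $\mathcal H'(0)$ therefore drops out of Jacobi's formula, leaving

$$D'(0)=\det\mathcal H(0)\sum_id_ic_i<0.$$

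Strict properness gives $D(\lambda)/\lambda^n\to1$ as $\lambda\to+\infty$. So $D$ has a positive zero. ∎

## Appendix D: Proof of Theorem 3

We use (25), which holds for every $\nu$. For small $\epsilon$, it gives $K_i-W_i\ge W_i/(2\nu)$ and $|r_{ik}|\le\rho+1$.

**Step 1: There is an admissible $\eta$ with $x_i=O(\epsilon)$ and $a_{ik}=a_{ki}$.** At the flat profile, take $\eta_i=(1,0)$.

On a tree, consider slopes in the cube $|x_i|\le\bar x$, where $\bar x\le1/(2\rho+2)$. With $t_{ik}$ as in (9), define

$$\begin{aligned}\Psi_i&=N_i+K_ix_i-\sum_kw_{ik}(1-x_ir_{ik})t_{ki}\\&=2P_i+(K_i-W_i)x_i+\sum_kw_{ik}(1-x_ir_{ik})(t_{ik}-t_{ki}).\end{aligned}$$

On this cube, $t_{ik}$ is increasing in $x_i$ and uniformly Lipschitz in $r_{ik}$. Moreover, $r_{ik}-r_{ki}=O(\epsilon)$. On the faces $x_i=\pm\bar x$ we therefore have

$$\pm\Psi_i\ge W_i\Big(\frac{\bar x}{2\nu}-O(\epsilon)\Big),$$

with a constant independent of $\bar x$. Choose $\bar x$ to be a fixed multiple of $\epsilon$ that makes the right side nonnegative. For small $\epsilon$, this respects the bound on $\bar x$.

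The Poincaré–Miranda theorem states that a continuous map on a cube has a zero if each component has opposite signs on the corresponding pair of faces. It yields slopes with all $\Psi_i=0$. Because the graph is a tree, we can then choose $\pi_i>0$ line by line so that $a_{ik}=a_{ki}$. Both equations in (10) hold.

**Step 2: The cross terms cancel.** Let $\mathcal P(\lambda)v=0$ with $\Re\lambda\ge0$, and set

$$S=\sum_{(i,k)}a_{ik}\rho_{ik}\Re(\bar e_{ik}u_k).$$

We have $\pi_iw_{ik}=(1+O(\epsilon))a_{ik}$, $t_{ik}=\rho_{ik}+O(\epsilon)$ and $|N_i|=O(W_i)$. The first inequality in (24) then gives $\|p\|+\|f\|=O(E+U)$. By (12) and (17),

$$\tfrac12E^2+S\le O(\epsilon+c)(E^2+U^2).\tag{28}$$

Next, $(K_i+T_i\lambda)u_i=f_i$ implies $K_i|u_i|^2\le\Re(\bar u_if_i)$. Multiplying by $\pi_i$ and summing gives

$$\Big(1+\frac1{2\nu}\Big)U^2\le\sum_{(i,k)}a_{ik}\Re(\bar u_iu_k)-\sum_{(i,k)}a_{ik}\rho_{ik}\Re(\bar u_ie_{ik})+O(\epsilon)(E^2+U^2).$$

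The first sum is at most $U^2$. Exchanging $i$ and $k$, and using $a_{ik}=a_{ki}$, shows that the second sum equals $-S$. Hence

$$\frac{U^2}{2\nu}-S\le O(\epsilon)(E^2+U^2).\tag{29}$$

Adding (28) and (29) forces $E=U=0$ when $\epsilon$ and $c$ are small. Lemma 2 completes the proof. ∎

## References

[1] A. Gholami and X. A. Sun, "Stability of multi-microgrids: New certificates, distributed control, and Braess's paradox," arXiv:2103.15308, 2021.

[2] A. Gholami and X. A. Sun, "A fast certificate for power system small-signal stability," in *Proc. IEEE Conf. Decision and Control*, 2020.

[3] S. J. Skar, "Stability of multi-machine power systems with nontrivial transfer conductances," *SIAM J. Appl. Math.*, vol. 39, 1980.

[4] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, vol. 50, no. 10, 2014.

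[5] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," *IEEE Trans. Power Syst.*, vol. 41, 2026.

[6] Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643, 2026.

[7] P. Vorobev, S. Chevalier, and K. Turitsyn, "Decentralized stability rules for microgrids," in *Proc. American Control Conf.*, 2019.

[8] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150, 2026.

[9] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[10] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part II: Unstable subsystems," arXiv:2609.07331, 2026.

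[11] D. Witthaut and M. Timme, "Braess's paradox in oscillator networks, desynchronization and power outage," *New J. Phys.*, vol. 14, 2012.

[12] T. Coletta and P. Jacquod, "Linear stability and the Braess paradox in coupled-oscillator networks and electric power grids," *Phys. Rev. E*, vol. 93, 2016.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[14] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proc. IRE*, vol. 39, 1951.

[15] A. Niederlinski, "A heuristic approach to the design of linear multivariable interacting control systems," *Automatica*, vol. 7, 1971.
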